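\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rin}{\mathcal{R}_{\rm in}}
\newcommand{\Rout}{\mathcal{R}_{\rm out}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Gaussian Degraded Relay Networks with Unreliable Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A physically degraded Gaussian network with any number of relays is studied, where the source does not know whether the relays are all present or all absent. One message must be decoded in both cases, and a second one when they are present. The infinite-bandwidth capacity region is determined for all powers and noise levels. The converse replaces the source power in the cut-set bound by a mutual information over the direct link. At finite bandwidth the region is determined when the first hop is the bottleneck, and otherwise up to a gap that vanishes at low and at high signal-to-noise ratio. For one relay, with relay channel capacity $C$ bits, the gap is at most $2^{-C}$ bits. For one relay at finite bandwidth, a code can attain that capacity and still deliver a positive rate without the relay if and only if the capacity requires coherent cooperation.
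\end{abstract}

\section{Introduction}
Cover and El Gamal~\cite{CEG} found the capacity of the Gaussian degraded relay channel, and Reznik, Kulkarni and Verd\'u~\cite{RKV} extended the result to any number of relays. In the optimal codes the source typically spends part of its power on codewords that the relays already know, so that the signals add coherently. This investment presumes that the relays will transmit.

Cooperation that may be absent was studied for broadcast and multiple access channels in~\cite{HS}. Steinberg~\cite{St} brought the question to the relay channel, and found the capacity region of a degraded relay channel with an additional out-of-band link that may fail. The relay itself is reliable in that model. The destination sees the same main output whether or not the link works, so the two situations are ordered by degradedness.

A relay that may itself be missing appears in the work of Katz and Shamai~\cite{KS}, and in~\cite{BSS}, where achievable throughputs over fading channels are derived. Behboodi and Piantanida~\cite{BP} treat it as a broadcast relay channel and give inner and outer bounds. The Gaussian capacity results in~\cite{BP,Bh} rely on a degradation order between the two destinations. There is no such order here: one output contains the relay signal and the other does not, and this signal depends causally on both the message and the noise.

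This paper treats the network of~\cite{RKV} when its relays are either all present or all absent. The main result is the infinite-bandwidth capacity region. Its converse shows that a code which reveals little information over the direct link behaves, at all cuts simultaneously, like a code of small power. This holds even if its actual power is large and is used coherently with the relays.

At finite bandwidth we find the capacity region when the first hop is the bottleneck. In the other cases we give bounds that meet at low and at high signal-to-noise ratio (SNR), and the exact region is left open. For one relay we show that two-layer Gaussian superposition is strictly suboptimal in all of these other cases. A code that places the robust message in the correlation between successive blocks does better.

\section{Problem Formulation}
Logarithms are natural, and $C(x)=\frac12\ln(1+x)$. Node $0$ is the source, nodes $1,\dots,L$ are relays, and node $L+1$ is the destination. Fix noise levels $0=N_0<N_1<\dots<N_{L+1}=N$ and positive powers $\mathbf P=(P_0,\dots,P_L)$. We write $P=P_0$. When the relays are present,
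\begin{equation}
Y_1=X_0+Z_1,\qquad Y_{l+1}=Y_l+X_l+Z_{l+1},\quad l\in[1:L],
\end{equation}
and the destination observes $Y=Y_{L+1}$. The noises $Z_l\sim\mathcal N(0,N_l-N_{l-1})$ are independent across nodes and time. When the relays are absent, the destination observes
\begin{equation}
\bar Y=X_0+Z,\qquad Z=Z_1+\dots+Z_{L+1}\sim\mathcal N(0,N).
\end{equation}

\begin{definition}
An $(n,\nu,\nu',\epsilon)$ code for independent uniform messages $M\in[1:\nu]$ and $M'\in[1:\nu']$ consists of an encoder $X_0^n=X_0^n(M,M')$, relay functions $X_{l,i}=g_{l,i}(Y_l^{i-1})$, and decoders $\phi,\phi'$, such that $\sum_i\E X_{l,i}^2\le nP_l$ for $l\in[0:L]$, and
\[
\Pr\{\phi(\bar Y^n)\ne M\}\le\epsilon,\qquad \Pr\{\phi'(Y^n)\ne(M,M')\}\le\epsilon .
\]
\end{definition}

A pair $(R,R')$ of nonnegative rates is achievable if $(n,\lceil e^{nR}\rceil,\lceil e^{nR'}\rceil,\epsilon)$ codes exist for every $\epsilon>0$ and all large $n$. The capacity region $\cC=\cC(\mathbf P)$ is the closure of the achievable set. If $w$ channel uses are available per second and $P_l$ is an energy per second, the region in nats per second is $w\,\cC(\mathbf P/w)$. The \emph{infinite-bandwidth capacity region} is
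\[
\cC_\infty=\text{closure of }\bigcup_{w>0}w\,\cC(\mathbf P/w).
\]

\begin{remark}\label{rem}
As in~\cite[Remark 1]{St}, part of $M$ can be used to carry $M'$. Thus $(R,R')\in\cC$ implies $(R-d,R'+d)\in\cC$ for $0\le d\le R$.
\end{remark}

An \emph{allocation} is a real array $a=(a_{ij})_{0\le i\le j\le L}$. The entry $a_{ij}$ is the amplitude with which node $i$ sends a codeword shared by nodes $0,\dots,j$. The power spent by node $i$ and the useful power received by node $l$ are
\begin{equation}
\pi_i(a)=\sum_{j\ge i}a_{ij}^2,\qquad S_l(a)=\sum_{j<l}\Big(\sum_{i\le j}a_{ij}\Big)^2 .
\end{equation}
Minima over $l$ always range over $[1:L+1]$. Define
\begin{equation}
\Lambda(s)=\max\Big\{\min_l S_l(a)/N_l:\ \pi_0(a)\le s,\ \ \pi_i(a)\le P_i\text{ for }i\ge1\Big\},
\end{equation}
and put $\lambda=\Lambda(P)$ and $C^*=C(\lambda)$. The capacity with reliable relays is $C^*$~\cite{CEG,RKV}. Note that $P/N\le\lambda\le P/N_1$. We say that \emph{the first hop is the bottleneck} if $\lambda=P/N_1$.

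\section{Main Results}
\begin{theorem}\label{thm:wb}
For every $L$, and all powers and noise levels,
\begin{equation}\label{eq:wb}
\cC_\infty=\Big\{(R,R'):\ 0\le R\le \frac{P}{2N},\quad 0\le R'\le\tfrac12\Lambda(P-2NR)\Big\}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:wb} follows from bounds that hold at every bandwidth. Let $\Rin$ be the set of nonnegative pairs satisfying
\begin{subequations}\label{eq:in}
\begin{align}
R&\le C\Big(\frac{\pi_0(a)}{\pi_0(b)+N}\Big),\label{eq:in1}\\
R+R'&\le\min_l C\Big(\frac{S_l(a)+S_l(b)}{N_l}\Big),\label{eq:in2}\\
R+R'&\le C\Big(\frac{\pi_0(a)}{\pi_0(b)+N}\Big)+\min_l C\Big(\frac{S_l(b)}{N_l}\Big)\label{eq:in3}
\end{align}
\end{subequations}
for some allocations $a,b$ with $\pi_i(a)+\pi_i(b)\le P_i$ for all $i$. Next, let
\[
\psi_l(d)=N\ln\Big(1+\frac{N_l}{N}(e^{2d}-1)\Big).
\]
This function is increasing and convex, and its tangent at zero gives $\psi_l(d)\ge2N_ld$. Let $\Rout$ be the set of nonnegative pairs with $R+R'\le C^*$ for which some allocation $b$ satisfies
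\begin{subequations}\label{eq:out}
\begin{align}
\pi_0(b)&\le 2N\big(C(P/N)-R\big),\qquad \pi_i(b)\le P_i\ \text{ for } i\ge1,\label{eq:out1}\\
\psi_l(R')&\le S_l(b),\qquad l\in[1:L+1].\label{eq:out2}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:bounds}
$\Rin\subseteq\cC\subseteq\Rout$. The outer bound also holds if each relay $l$ observes the past of all of $Y_l,\dots,Y_{L+1}$.
\end{theorem}

Let $\delta\ge0$ be the least number such that $(R,(R'-\delta)^+)\in\Rin$ for all $(R,R')\in\Rout$. Let $\cH$ be the set of nonnegative pairs with
\begin{equation}\label{eq:H}
R\le C(P/N),\qquad R'\le C(s_R/N_1),\qquad R+R'\le C^*,
\end{equation}
where $s_R=(P+N)e^{-2R}-N$. The case $l=1$ of~\eqref{eq:out} shows that $\Rout\subseteq\cH$.

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item[(a)] For every network, $\delta\le(C^*)^2$.
\item[(b)] If the first hop is the bottleneck, then $\delta=0$ and $\cC=\cH$.
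\item[(c)] If all powers are multiplied by $\gamma\to\infty$, with the noise levels fixed, then $\delta=O(1/\gamma)$.
\item[(d)] If $L=1$, then $\delta\le(\ln2)e^{-C^*}$. With both quantities in bits, this reads $\delta\le2^{-C^*}$.
\end{enumerate}
Parts (c) and (d) also hold with $\cH$ in place of $\Rout$ in the definition of $\delta$.
\end{theorem}

\noindent Theorems~\ref{thm:wb} and~\ref{thm:bounds} are proved in Section~\ref{sec:p12}, and Theorem~\ref{thm:gap} in Section~\ref{sec:p3}.

\noindent{\bf Discussion}:
\begin{enumerate}
\item At infinite bandwidth, every robust nat removes $2N$ units of source energy from the relayed transmission. The region~\eqref{eq:wb} can be attained by sending $M$ directly in one band, where the relays are silent, and $M'$ in another. Hence Theorem~\ref{thm:wb} is unchanged if $M$ must survive the absence of an \emph{arbitrary subset} of the relays.

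\item The set $\cH$ is the region of~\cite[Theorem 2]{St} for a relay with no in-band power and a helper link of capacity $C^*-C(P/N)$. Thus at high SNR, unreliable relays are asymptotically equivalent to an unreliable bit pipe that gives the same gain. Section~\ref{sec:one} shows that this equivalence can fail badly at low SNR.

\item Consider the usual non-degraded Gaussian relay channel, with independent noises of variance $N'<N$ at the relay and $N$ at the destination. Giving the relay the past of $Y$ turns it into the model in the second sentence of Theorem~\ref{thm:bounds}, with $N_1=(1/N'+1/N)^{-1}\ge N'/2$. The inner bound uses only the marginal channels, so it holds with $N_1=N'$. Therefore, for each $R$, formula~\eqref{eq:wb} with $N_1=N'$ gives the best infinite-bandwidth $R'$ of that channel within a factor of two.
\end{enumerate}

\section{The Single Relay Case}\label{sec:one}
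Let $L=1$ and $\sigma^2=N-N_1$. The least source power $s$ for which $\Lambda(s)\ge\mu$ is
\begin{equation}\label{eq:Phi}
\Phi(\mu)=N_1\mu+\big[(\sigma\sqrt\mu-\sqrt{P_1})^+\big]^2 .
\end{equation}
Indeed, the requirement $S_1(a)\ge\mu N_1$ lets us write $a_{00}^2=\mu N_1+d^2$. The requirement $S_2(a)\ge\mu N$ then reads $d^2+(a_{01}+a_{11})^2\ge\mu\sigma^2$. By the triangle inequality $(d^2+a_{01}^2)^{1/2}\ge(\sigma\sqrt\mu-\sqrt{P_1})^+$, and equality is possible with $d=0$.

\begin{corollary}
For one relay, $\cC_\infty$ is the set of nonnegative pairs with
\[
2NR+2N_1R'+\big[(\sigma\sqrt{2R'}-\sqrt{P_1})^+\big]^2\le P .
\]
\end{corollary}

For example, let $N_1=1$, $N=10$, $P=5$ and $P_1=1$. The infinite-bandwidth capacities without and with the relay are $1/4$ and $1/2$. At $R=2/9$ the infinite-bandwidth limit of $\cH$ still permits $R+R'=1/2$, whereas the true maximum is about $0.354$.

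We return to finite bandwidth, and ask how much rate can be protected at no cost:
\[
R^*=\max\{R:\ (R,C^*-R)\in\cC\}.
\]
By~\eqref{eq:Phi}, the first hop is the bottleneck exactly when $P_1/\sigma^2\ge P/N_1$. Otherwise the capacity requires coherent cooperation. The source power then splits into a fresh part $f$ and a coherent part $p>0$, where
\begin{equation}\label{eq:fp}
f=\lambda N_1,\qquad p=P-f,\qquad \sqrt p+\sqrt{P_1}=\sigma\sqrt\lambda .
\end{equation}

\begin{theorem}\label{thm:free}
Let $L=1$. If $P_1/\sigma^2\ge P/N_1$, then $R^*=0$. If $P_1/\sigma^2<P/N_1$, then
\begin{equation}\label{eq:free}
0<-\frac12\ln\Big(1-\frac{N_1pP_1}{N(P+N)^2}\Big)\le R^*\le\min\Big\{C\Big(\frac p{\sigma^2}\Big),\ \frac{N\lambda^{5/2}}{4\sigma\sqrt{P_1}}\Big\},
\end{equation}
while $\Rin$ contains no pair with $R>0$ and $R+R'=C^*$. In this case, if both powers are multiplied by $\gamma$, then $R^*=\Theta(\gamma^2)$ as $\gamma\to0$, and $R^*=C(\gamma p/\sigma^2)-o(1)$ as $\gamma\to\infty$.
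\end{theorem}

\noindent The proof is given in Section~\ref{sec:p4}. In the coherent case at high SNR, a capacity-achieving relay code can therefore fall back to within a constant of the direct-link capacity.

\section{Proof of Theorems~\ref{thm:wb} and~\ref{thm:bounds}}\label{sec:p12}
\subsection{Converse part of Theorem~\ref{thm:bounds}}
Take a sequence of codes with vanishing error probabilities, in which relay $l$ may use the past of $Y_l,\dots,Y_{L+1}$. Below, $\epsilon_n\to0$ denotes the terms from Fano's inequality. In this subsection, symbols without a time index are random $n$-vectors, with inner product $\langle A,B\rangle=\frac1n\E[A\cdot B]$ and norm $\|\cdot\|$. The signals $X_1,\dots,X_L$ are those sent when the relays are present, and $\bar Y=X_0+Z$ is formed with the same noise. Let
\[
\mathcal V_l=\operatorname{span}\{X_l,\dots,X_L\},\qquad \mathcal V_{L+1}=\{0\}.
\]

We use the following observation twice. Given any vector $A$, apply the Gram--Schmidt procedure to $X_L,\dots,X_1,A$ in this order. It gives $X_i=\sum_{j\ge i}b_{ij}G_j$ for $i\ge1$, and $A=\sum_jb_{0j}G_j$. The $G_j$ are orthonormal, except that a dependent vector produces $G_j=0$, in which case we set $b_{ij}=0$ for all $i$. Since $G_l,\dots,G_L$ span $\mathcal V_l$, the allocation $b$ satisfies
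\begin{equation}\label{eq:GS}
\pi_0(b)=\|A\|^2,\qquad \pi_i(b)\le P_i\ \ (i\ge1),\qquad S_l(b)=\min_{V'\in\mathcal V_l}\|A+X_1+\dots+X_{l-1}+V'\|^2 .
\end{equation}

We next bound the entropy of $\bar Y+V$ from both sides. Let $p(y|m)$ be the density of $\bar Y$ given $M=m$, and define
\begin{align*}
\xi&=-N\nabla_y\ln p(\bar Y|M)=\bar Y-\E[X_0|\bar Y,M],\\
Q(V)&=\frac{2N}nI(X_0;\bar Y|M)+2\langle\xi,V\rangle+\|V\|^2 .
\end{align*}

\begin{lemma}\label{lem:up}
For every square integrable $V$, however it depends on the messages and the noise,
\[
\frac{2N}n\big[h(\bar Y+V|M)-h(Z)\big]\le Q(V).
\]
\end{lemma}
\begin{IEEEproof}
Up to a constant, $\ln p(y|m)+|y|^2/(2N)$ equals
\[
\ln\E\big[\exp\big(X_0\cdot y/N-|X_0|^2/(2N)\big)\,\big|\,M=m\big],
\]
which is convex in $y$. Hence, for all $y$ and $v$,
\[
-\ln p(y+v|m)\le-\ln p(y|m)-v\cdot\nabla_y\ln p(y|m)+|v|^2/(2N).
\]
Substitute $(\bar Y,V,M)$ and take expectations. By nonnegativity of relative entropy, the expectation of the left side is at least $h(\bar Y+V|M)$. Finally, $h(\bar Y|M)-h(Z)=I(X_0;\bar Y|M)$.
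\end{IEEEproof}

The idea of comparing entropies through the regularity of a Gaussian-smoothed log-density is taken from Polyanskiy and Wu~\cite{PW}. The next lemma applies the entropy power inequality (EPI) one symbol at a time, as in~\cite{EG}. We use its conditional form~\cite[Sec.~2.2]{EK}: if $\tilde Z\sim\mathcal N(0,v)$ is independent of $(A,F)$, with $A$ scalar, then $e^{2h(A+\tilde Z|F)}\ge e^{2h(A|F)}+2\pi ev$.

\begin{lemma}\label{lem:low}
Let $l\in[1:L+1]$ and $V=X_1+\dots+X_{l-1}+V'$ with $V'\in\mathcal V_l$. Then
\[
\frac{2N}n\big[h(\bar Y+V|M)-h(Z)\big]\ge\psi_l\big((R'-\epsilon_n)^+\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $F_i=(M,Y_l^{i-1},\dots,Y_{L+1}^{i-1})$ and
\[
d_i=h(Y_{l,i}|F_i)-\tfrac12\ln(2\pi eN_l)\ge0 .
\]
The variable $F_i$ determines $X_l,\dots,X_L$ up to time $i$. Given $F_i$, the outputs $Y_{l+1,i},\dots,Y_{L+1,i}$ are obtained from $Y_{l,i}$ by adding known terms and independent noise. So
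\begin{equation}\label{eq:fano}
n(R'-\epsilon_n)\le I(M';Y_l,\dots,Y_{L+1}|M)=\sum_iI(M';Y_{l,i}|F_i)\le\sum_id_i .
\end{equation}
Put $\tilde Z=Z_{l+1}+\dots+Z_{L+1}$, so that $\bar Y+V=Y_l+V'+\tilde Z$. The first $i-1$ coordinates of this vector, and also $V'_i$, are functions of $F_i$. Moreover, $\tilde Z_i$ is independent of $(Y_{l,i},F_i)$. The chain rule and the EPI give
\[
h(\bar Y+V|M)\ge\sum_ih(Y_{l,i}+\tilde Z_i|F_i)\ge\sum_i\tfrac12\ln\big[2\pi e(N_le^{2d_i}+N-N_l)\big].
\]
The right side equals $h(Z)+\frac1{2N}\sum_i\psi_l(d_i)$. Now use Jensen's inequality and~\eqref{eq:fano}.
\end{IEEEproof}

We now construct one virtual source signal that serves all the cuts. The two lemmas with $l=1$ show that $Q\ge0$ on the whole space $\mathcal V_1$. Let $\xi'$ be the orthogonal projection of $\xi$ on $\mathcal V_1$. Then
\[
Q(0)-\|\xi'\|^2=Q(-\xi')\ge0 .
\]
Let $A$ be $\xi'$ plus an independent zero-mean vector of squared norm $Q(0)-\|\xi'\|^2$. It satisfies
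\begin{equation}\label{eq:virtual}
\|A+V\|^2=Q(V)\qquad\text{for all }V\in\mathcal V_1 .
\end{equation}
Let $b$ be the allocation in~\eqref{eq:GS} for this $A$. By~\eqref{eq:virtual} and the two lemmas, $S_l(b)\ge\psi_l((R'-\epsilon_n)^+)$ for every $l$. Since $M$ is decoded from $\bar Y$,
\[
\pi_0(b)=Q(0)=\frac{2N}n\big[I(X_0;\bar Y)-I(M;\bar Y)\big]\le2N\big(C(P/N)-R+\epsilon_n\big).
\]
These allocations are bounded in $n$, and any limit point satisfies~\eqref{eq:out}.

It remains to check the usual sum bound. Repeat~\eqref{eq:fano} with $(M,M')$ in place of $M'$, and with $M$ removed from $F_i$. For $V'\in\mathcal V_l$ we have $h(Y_{l,i}|F_i)\le h(Y_{l,i}+V'_i)$. The Gaussian entropy bound and concavity then give
\[
R+R'-\epsilon_n\le C\big(\|X_0+\dots+X_{l-1}+V'\|^2/N_l\big).
\]
By~\eqref{eq:GS} with $A=X_0$, it follows that $R+R'\le C^*$. \done

\subsection{Direct part of Theorem~\ref{thm:bounds}}
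The scheme is two-layer decode-and-forward, of the kind used for one relay in~\cite{BP,Bh}, with nested blocks as in~\cite{XK}. Two conventions apply to all schemes in this paper. Powers are reduced by an arbitrarily small factor, and a node stays silent in a block where it would exceed its budget, an event of vanishing probability. Also, it suffices to bound each decoding error in the idealized system where all earlier decisions are correct.

\subsubsection{Code construction}
There are $B^L$ blocks of length $n$, indexed by $k\in[1:B]^L$ and sent in lexicographic order, with $k_L$ most significant. There is one message pair $(m_\tau,m'_\tau)$ for each $\tau\in[1:B-1]^L$. For all other $\tau\in\mathbb Z^L$ the pair is fixed and known. The resulting rate loss vanishes as $B\to\infty$. For each block and each $j\in[0:L]$, draw independent $\mathcal N(0,I_n)$ codewords $\mathbf u_j(m)$ and $\mathbf v_j(m,m')$.

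\subsubsection{Coding}
Let $\mathbf e_0=0$, and let $\mathbf e_1,\dots,\mathbf e_L$ be the unit vectors. In block $k$, node $i$ sends
\[
\sum_{j\ge i}\big[a_{ij}\mathbf u_j(m_{k-\mathbf e_j})+b_{ij}\mathbf v_j(m_{k-\mathbf e_j},m'_{k-\mathbf e_j})\big].
\]
An \emph{$l$-frame} is the set of blocks with given $(k_l,\dots,k_L)$. For $l=L+1$ it is the set of all blocks. At the end of each $l$-frame, node $l$ decodes the pairs whose index lies in that frame.

For $j\ge l$, the pair with index $k-\mathbf e_j$ is fixed or belongs to an earlier $l$-frame. So node $l$ can send these codewords, and subtract them from its output. What remains is noise of variance $N_l$ and $2l$ codewords. The $\mathbf u$-codewords have total power $S_a=S_l(a)$, and the $\mathbf v$-codewords have total power $S_b=S_l(b)$. For each $j<l$, every unknown pair of the frame appears exactly once in position $j$.

\subsubsection{Decoding}
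{\bf Relays present}: Node $l$ looks for the unique assignment of the messages of the frame that leaves residual energy at most $n(N_l+\eta)$ in every block. With probability tending to one, in every block, the noise plus any subset of the $2l$ true received codewords has energy within $n\eta$ of its mean. On this event the true assignment passes.

Suppose a wrong assignment changes codewords of total power $\omega$ in a given block. Its residual is $\mathbf d-\mathbf g$, where $|\mathbf d|^2\ge n(\omega+N_l-\eta)$ and $\mathbf g\sim\mathcal N(0,\omega I_n)$ is independent of $\mathbf d$. By Markov's inequality, it passes in this block with probability at most
\[
e^{n(N_l+\eta)/(2N_l)}\,\E e^{-|\mathbf d-\mathbf g|^2/(2N_l)}\le e^{-n[C(\omega/N_l)-\eta/N_l]} .
\]
The vectors $\mathbf g$ of different blocks are independent. Split $\omega=\omega_u+\omega_v$ by codeword type. By concavity, with $0/0=0$,
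\[
C\Big(\frac\omega{N_l}\Big)=C\Big(\frac{\omega_v}{N_l}\Big)+C\Big(\frac{\omega_u}{\omega_v+N_l}\Big)\ge\frac{\omega_v}{S_b}C\Big(\frac{S_b}{N_l}\Big)+\frac{\omega_u}{S_a}C\Big(\frac{S_a}{S_b+N_l}\Big).
\]
Suppose the assignment has $n_1$ pairs with wrong $m$, and $n_2$ pairs with only $m'$ wrong. Over the frame, $\omega_u$ sums to $n_1S_a$ and $\omega_v$ sums to $(n_1+n_2)S_b$. Apart from the $\eta$ terms, the total exponent is thus at least $n_1C((S_a+S_b)/N_l)+n_2C(S_b/N_l)$. There are $O(e^{n[n_1(R+R')+n_2R']})$ such assignments. For small $\eta$, decoding therefore succeeds if
\[
R+R'<C\big((S_a+S_b)/N_l\big),\qquad R'<C(S_b/N_l).
\]

\noindent{\bf Relays absent}: The destination uses the same decoder for the $\mathbf u$-codewords alone. The $\mathbf v$-codewords act as independent Gaussian noise of variance $\pi_0(b)$. It succeeds if $R<C(\pi_0(a)/(\pi_0(b)+N))$.

A layer of rate zero imposes no condition. Taking the closure and applying Remark~\ref{rem} gives~\eqref{eq:in}. \done

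\subsection{Proof of Theorem~\ref{thm:wb}}
Since $2NC(P/N)\le P$ and $\psi_l(R')\ge2N_lR'$, every pair in $\Rout$ satisfies the inequalities in~\eqref{eq:wb}. These inequalities are preserved when rates and powers are multiplied by a common factor. They define a closed set, since $\Lambda$ is continuous. Hence they hold on $\cC_\infty$.

For the direct part, let $(R,R')$ satisfy them. Let $b$ attain $\Lambda(P-2NR)$, and let the only nonzero entry of $a$ be $a_{00}=\sqrt{2NR}$. Then $S_l(a)\ge2N_lR$ and $S_l(b)\ge2N_lR'$. Use $a/\sqrt w$ and $b/\sqrt w$ in~\eqref{eq:in}, and multiply by $w$. As $w\to\infty$, the first bound tends to $R$, and the other two have limits at least $R+R'$. \done

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:p3}
The pair $(R,0)$ is in $\Rin$ for every $R\le C(P/N)$. So it suffices to find allocations for which~\eqref{eq:in1} holds and both sum bounds are at least $R+R'$ minus the claimed gap.

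\emph{Part (a).} Take $b$ from~\eqref{eq:out}, and let the only nonzero entry of $a$ be given by $a_{00}^2=P-\pi_0(b)$. We have $\pi_0(b)\le N\ln(1+s_R/N)\le s_R$, so~\eqref{eq:in1} holds. Also $S_l(b)\ge2N_lR'$ and $S_l(a)\ge2NR\ge2N_lR$. Put $S=R+R'$. The two sum bounds are at least $C(2S)$ and $R+C(2R')\ge C(2S)$, respectively. Finally, $C(2S)\ge S-S^2\ge S-(C^*)^2$.

For the other parts, let $a^*$ attain $\lambda$. We may assume $\pi_0(a^*)=P$, since increasing $|a_{00}|$ increases every $S_l$. Define
\[
r(s)=C\Big(\frac{P-s}{s+N}\Big),\qquad J(s)=r(s)+C(s/N_1).
\]
Then $r(s_R)=R$, and $J$ increases strictly from $C(P/N)$ to $C(P/N_1)$ on $[0,P]$. The solution of $J(s^*)=C^*$ is
\begin{equation}\label{eq:sstar}
s^*=\frac{N_1(\lambda N-P)}{P-\lambda N_1+N-N_1}.
\end{equation}
Given $(R,R')\in\cH$, put $s=\min\{s_R,s^*\}$. Then $R\le r(s)$ and $R+R'\le J(s)\le C^*$. All allocations below have $\pi_0(b)=s$ and $\pi_0(a)=P-s$, so~\eqref{eq:in1} holds.

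\emph{Part (b).} Take $b=\sqrt{s/P}\,a^*$ and $a=\sqrt{1-s/P}\,a^*$. Since $\lambda=P/N_1$, the bounds~\eqref{eq:in2} and~\eqref{eq:in3} are $C^*$ and $J(s)$.

\emph{Part (c).} By (b) we may assume $\lambda<P/N_1$. As $\lambda$ scales with $\gamma$, the value~\eqref{eq:sstar} stays bounded. Hence, evaluated at the scaled powers,
\[
\eta=\frac{s^*}{N_1}\max_{0\le i\le L}\frac{N_{i+1}-N_i}{P_i}=O(1/\gamma).
\]
Let $b$ be diagonal with $b_{ii}^2=s(N_{i+1}-N_i)/N_1\le\eta P_i$. Then $S_l(b)/N_l=s/N_1$ for all $l$, and~\eqref{eq:in3} is $J(s)$. Let $a=\sqrt{1-\eta}\,a^*$, with $|a_{00}|$ then raised until $\pi_0(a)=P-s$. The bound~\eqref{eq:in2} is at least $C((1-\eta)\lambda)\ge C^*+\frac12\ln(1-\eta)$.

\emph{Part (d).} Again assume $\lambda<P/N_1$, and use~\eqref{eq:fp}. From~\eqref{eq:sstar},
\begin{equation}\label{eq:corner}
\frac{P+N}{s^*+N}=1+\frac p{\sigma^2}.
\end{equation}
Also $s\le f$, since $C(s/N_1)\le J(s)\le C^*$. By the intermediate value theorem there is $\beta\in(0,1)$ with
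\begin{equation}\label{eq:beta}
(1-\beta^2)P_1(1+p/\sigma^2)=P_1+2\beta\sqrt{pP_1}.
\end{equation}
Take
\[
a_{00}=\sqrt{f-s},\quad a_{01}=\sqrt p,\quad a_{11}=\beta\sqrt{P_1},\qquad b_{00}=\sqrt s,\quad b_{01}=0,\quad b_{11}=\sqrt{(1-\beta^2)P_1}.
\]
For $l=1$ the two sum bounds are $C^*$ and $J(s)$. For $l=2$, by~\eqref{eq:corner} and~\eqref{eq:beta}, both are at least
\[
C\Big(\frac{P+P_1+2\beta\sqrt{pP_1}}N\Big)=C^*+\frac12\ln(1-x),\qquad x=\frac{2(1-\beta)\sqrt{pP_1}}{N(1+\lambda)} .
\]
Equation~\eqref{eq:beta} can be written as $(1-\beta^2)pP_1=\sigma^2\beta(\beta P_1+2\sqrt{pP_1})$. Therefore
\[
4(1-\beta)^2pP_1=\sigma^2\,\frac{4\beta(1-\beta)}{1+\beta}\big(\beta P_1+2\sqrt{pP_1}\big)\le\sigma^2(\sqrt p+\sqrt{P_1})^2=\lambda\sigma^4 .
\]
So $x\le\sqrt\lambda/(1+\lambda)\le\min\{\frac12,e^{-C^*}\}$. On $[0,\frac12]$ we have $-\frac12\ln(1-x)\le x\ln2$, and the claim follows. \done

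\section{Proof of Theorem~\ref{thm:free}}\label{sec:p4}
\subsection{Direct Part}
Assume $P_1/\sigma^2<P/N_1$. We give two schemes.

\subsubsection{A message carried by rotations}
This scheme proves the lower bound in~\eqref{eq:free}. The relay updates its signal by an orthogonal recursion, reminiscent of the Schalkwijk--Kailath scheme~\cite{SK}, and the robust message selects a rotation inside that recursion. We use the standard spherical cap bound: a uniformly distributed direction in $\mathbb R^n$ has cosine at least $\rho\in(0,1)$ with a fixed vector with probability at most $(1-\rho^2)^{(n-1)/2}$.

\noindent{\bf Coding}: Let $\cos\theta=\sqrt{N_1/N}$ and $\sin\theta=\sigma/\sqrt N$. For each block $k\in[1:B]$, draw independently $\mathcal N(0,I_n)$ codewords $\mathbf c_k(m,m')$ and Haar orthogonal matrices $O_k(m)$. Write $\mathbf c_k$ and $O_k$ for those selected by the true messages of block $k$. Start from a known $\mathbf q_1\sim\mathcal N(0,I_n)$ and set
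\[
\mathbf q_{k+1}=O_k(\sin\theta\,\mathbf c_k-\cos\theta\,\mathbf q_k).
\]
By induction, $\mathbf q_k$ is standard Gaussian and independent of $\mathbf c_k$. In block $k$ the source sends $\sqrt f\,\mathbf c_k+\sqrt p\,\mathbf q_k$, and the relay sends $\sqrt{P_1}\,\mathbf q_k$. In each of $\lceil N/\sigma^2\rceil$ final blocks they send $\sqrt p\,\mathbf q_{B+1}$ and $\sqrt{P_1}\,\mathbf q_{B+1}$.

The relay knows $\mathbf q_k$ and sees $\mathbf c_k$ at SNR $f/N_1=\lambda$. If $R+R'<C^*$, it decodes both messages and computes $\mathbf q_{k+1}$.

\noindent{\bf Relay present}: By~\eqref{eq:fp}, the output of block $k$ divided by $\sqrt{\lambda N}$ is
\[
\hat{\mathbf y}_k=\cos\theta\,\mathbf c_k+\sin\theta\,\mathbf q_k+\boldsymbol\zeta_k,\qquad\boldsymbol\zeta_k\sim\mathcal N(0,I_n/\lambda).
\]
The destination decodes backward. Suppose it holds $\hat{\mathbf q}_{k+1}=\mathbf q_{k+1}+\boldsymbol\eta_{k+1}$, where $\boldsymbol\eta_{k+1}\sim\mathcal N(0,I_n/\lambda)$ is independent of the codewords, rotations, $\mathbf q_1$, messages and $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$. For $k=B$ it obtains this by averaging the final blocks, adding noise if needed. For each $m$ it forms
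\[
\hat{\mathbf c}(m)=\cos\theta\,\hat{\mathbf y}_k+\sin\theta\,O_k(m)^T\hat{\mathbf q}_{k+1}.
\]
For the true $m$, this is $\mathbf c_k$ plus independent $\mathcal N(0,I_n/\lambda)$ noise, so its cosine with $\mathbf c_k$ tends to $\sqrt{\lambda/(1+\lambda)}$. For every wrong pair, $\mathbf c_k(m,m')$ is independent of $\hat{\mathbf c}(m)$. By the cap bound, a threshold test on the cosine finds the true pair if $R+R'<C^*$. The destination then computes
\[
\hat{\mathbf q}_k=\sin\theta\,\hat{\mathbf y}_k-\cos\theta\,O_k^T\hat{\mathbf q}_{k+1}=\mathbf q_k+\big(\sin\theta\,\boldsymbol\zeta_k-\cos\theta\,O_k^T\boldsymbol\eta_{k+1}\big),
\]
which continues the induction.

\noindent{\bf Relay absent}: The output is $\bar{\mathbf y}_k=\sqrt f\,\mathbf c_k+\sqrt p\,\mathbf q_k+\mathbf z_k$. For each $m$, the destination computes the cosine between $O_k(m)\bar{\mathbf y}_k$ and $\bar{\mathbf y}_{k+1}$. For the true $m$ and $k<B$, it tends to
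\[
\rho=\frac{\sqrt p\,(\sqrt f\sin\theta-\sqrt p\cos\theta)}{P+N}=\frac{\sqrt{pP_1}\cos\theta}{P+N},
\]
where we used $\sqrt f\sin\theta=\sigma\sqrt\lambda\cos\theta$ and~\eqref{eq:fp}. For $k=B$ the limit is larger. For a wrong $m$, the matrix $O_k(m)$ is independent of both outputs. So decoding succeeds if $R<-\frac12\ln(1-\rho^2)$.

This last rate is at most $C^*$, because $P_1\cos^2\theta\le f$ implies $\rho^2\le P/(P+N)$. Letting $B\to\infty$ gives the lower bound in~\eqref{eq:free}.

\subsubsection{Binning at high SNR}
Here the robust layer is precoded against the relay signal, in the manner of Costa~\cite{Co}. The code structure is that of~\cite{BP}. We give the error analysis because we need sum-rate conditions that carry no binning penalty.

Let $P,P_1,f,p,\lambda$ denote the values after scaling by $\gamma$. The quantities $\alpha=\sqrt{P_1/p}$ and $\bar s=N_1(\lambda N-P)/p>0$ do not depend on $\gamma$. Fix $s>\bar s$, and $v$ with $\alpha^2v>s\sigma^2/N_1$. For large $\gamma$, let $U,T,G,V$ be independent zero-mean Gaussians with variances $p-v$, $v$, $f-s$ and $s$, and set
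\[
W=G+T,\qquad X_0=U+W+V,\qquad X_1=\alpha(U+T).
\]
Let $\Gamma=I(W;X_1|U)=C(v/(f-s))>0$, and take $\tilde R$ slightly above $\Gamma$.

Call sequences typical if their empirical second moments are close to the true ones, with a tighter tolerance at the encoder than at the decoders. The joint covariance is nonsingular, and all log-densities are functions of these moments. So the usual covering and packing estimates~\cite{EK} apply.

For each block, generate codewords as follows. Here $(\ell,\ell')$ stands for the message pair of the previous block, and $j\in[1:e^{n\tilde R}]$.
\begin{itemize}
\item Draw $\mathbf u(\ell)$ according to $P_U$.
\item Given $\mathbf u(\ell)$, draw $\mathbf x_1(\ell,\ell')$ according to $P_{X_1|U}$, and independently $\mathbf w(m,j|\ell)$ according to $P_{W|U}$.
\item Given these three words, draw $\mathbf x_0(m,m',j|\ell,\ell')$ according to $P_{X_0|UWX_1}$.
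\end{itemize}
The source uses the first $j$ for which $(\mathbf u,\mathbf w,\mathbf x_1)$ is typical. It exists with probability tending to one. The relay knows $(\ell,\ell')$, sends $\mathbf x_1(\ell,\ell')$ and decodes $(m,m')$. The pair before the first block and the pair of the last block are fixed. The destination works backward, so it knows $(m,m')$ and decodes $(\ell,\ell')$. When the relay is absent it decodes only $\ell$, using $\mathbf u$ and $\mathbf w$. Each decoder accepts the unique message that gives a typical tuple for some $j$.

\begin{table}[h]
\centering
\caption{Error events in the binning scheme}\label{tab}
\begin{tabular}{llll}
\toprule
Decoder&Error event&Rate of candidates&Probability exponent\\
\midrule
Relay&only $m'$ wrong&$R'$&$I(X_0;Y_1|U,W,X_1)$\\
Relay&$(m,j)$ wrong&$R+R'+\tilde R$&$\Gamma+I(X_0;Y_1|U,X_1)$\\
$\phi'$&only $\ell'$ wrong&$R'$&$\Gamma+I(X_0,X_1;Y|U,W)$\\
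$\phi'$&$\ell$ right, $\ell'$ and $j$ wrong&$R'+\tilde R$&$\Gamma+I(X_0,X_1;Y|U)$\\
$\phi'$&$\ell$ wrong&$R+R'+\tilde R$&$\Gamma+I(X_0,X_1;Y)$\\
$\phi$&$\ell$ wrong&$R+\tilde R$&$I(U,W;\bar Y)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the error events. The term $\Gamma$ appears whenever the candidate's $\mathbf w$ and $\mathbf x_1$ are conditionally independent given $\mathbf u$. The only unused words affected by the selection of $j$ are the words $\mathbf w$ that the source rejected. Each is conditioned on an event of probability at least $1/2$ for large $n$, which at most doubles the corresponding probability.

For our choice of variables,
\begin{gather*}
I(X_0;Y_1|U,X_1)=I(X_0,X_1;Y)=C^*,\qquad I(X_0;Y_1|U,W,X_1)=C(s/N_1),\qquad I(U,W;\bar Y)=r(s),\\
I(X_0,X_1;Y|U)\ge I(X_0,X_1;Y|U,W)=C\Big(\frac{s+\alpha^2\operatorname{Var}(T|W)}N\Big).
\end{gather*}
As $\gamma\to\infty$, we have $\Gamma\to0$ and $\operatorname{Var}(T|W)\to v$. The last expression therefore eventually exceeds $C(s/N_1)$. From then on, $\cC$ contains every nonnegative pair with
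\[
R\le r(s)-\Gamma,\qquad R'\le C(s/N_1),\qquad R+R'\le C^* .
\]
The difference $J(s)-C^*$ tends to $\frac12\ln\frac{P(s+N_1)}{\lambda N_1(s+N)}$, which is a positive constant because $s>\bar s$. Hence $R^*\ge r(s)-\Gamma$ for large $\gamma$. Since $P/(\bar s+N)=p/\sigma^2$, letting $s\downarrow\bar s$ gives $R^*\ge C(p/\sigma^2)-o(1)$.

\subsection{Converse Part}
Let $(R,R')\in\cC$ with $R+R'=C^*$. Since $\cC\subseteq\cH$, we have $J(s_R)\ge C^*$, and so $R\le r(s^*)$. If the first hop is the bottleneck, then $s^*=P$ and $R=0$. Otherwise $r(s^*)=C(p/\sigma^2)$ by~\eqref{eq:corner}. Assume the latter case from here on.

By Theorem~\ref{thm:wb}, $2NR+\Phi(2R')\le P=\Phi(\lambda)$. The function $\Phi$ is convex, with $\Phi'(\lambda)=N-\sigma\sqrt{P_1/\lambda}>0$. Using $\lambda-2C^*\le\lambda^2/2$,
\[
2NR\le\Phi'(\lambda)(\lambda-2R')\le\Phi'(\lambda)(\lambda^2/2+2R).
\]
Thus $2R\sigma\sqrt{P_1/\lambda}\le N\lambda^2/2$. This completes~\eqref{eq:free}, and with it both asymptotic statements.

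Finally, suppose that $(a,b)$ attains $R+R'=C^*$ in~\eqref{eq:in}. Let $\kappa=1+\sqrt{P_1/p}$, so that $\kappa^2p=\lambda\sigma^2$. Every allocation $c$ satisfies
\[
S_2(c)+(\kappa-1)S_1(c)\le\kappa\pi_0(c)+\frac\kappa{\kappa-1}\pi_1(c),
\]
with equality only if $c_{11}=(\kappa-1)c_{01}$. Add this inequality for $a$ and for $b$. By~\eqref{eq:in2} the left side is at least $\kappa f+\kappa^2p$. By the power constraints the right side is at most the same number. Hence $b_{11}=(\kappa-1)b_{01}$. With $\mu=\min_lS_l(b)/N_l$, it follows that
\[
\kappa^2\pi_0(b)=S_2(b)+(\kappa^2-1)S_1(b)\ge\mu(\sigma^2+\kappa^2N_1)=\kappa^2\mu P/\lambda .
\]
So~\eqref{eq:in3} gives
\[
C^*\le\frac12\ln\frac{(P+N)(1+\mu)}{\mu P/\lambda+N}.
\]
As $P<\lambda N$, the right side is strictly increasing in $\mu$, and it equals $C^*$ at $\mu=\lambda$. Therefore $\mu\ge\lambda$, which forces $\pi_0(b)=P$ and $R=0$. \done

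\end{document}
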